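# Synchronization of Coupled Oscillators: Galois Obstructions to Closed-Form Solutions and Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a tree, the inverse Kuramoto map is an arcsine and the synchronization threshold is given by a norm. On general graphs, both can be approximated through a Taylor series. We ask whether there are exact formulas built from radicals, exponentials and integrals.

Take any 2-connected graph and fix arbitrary positive weights on all edges but one. We prove that, for all but finitely many values of the last weight, the Galois group of the inverse Kuramoto map is the full symmetric group if the graph is not bipartite, and a Weyl group of type D if it is. The group is then not solvable, so the Taylor series has no closed-form sum.

We also study how far the frequencies can move, from a variable operating point and in a variable direction, before a phase difference reaches a limit $\gamma<\pi/2$. For every connected graph, all positive weights and all but finitely many $\gamma$, this margin has a piecewise closed form if and only if the graph has no cycle longer than three.

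## I. INTRODUCTION

*Problem description and motivation:* The synchronized state of a Kuramoto network, or of a lossless power grid, solves a system of trigonometric equations. On trees the solution is explicit and yields an exact synchronization test [3]. On complete unweighted graphs the critical coupling is known through an implicit equation [5]. For general graphs there are approximate tests [3] and sufficient conditions [4], [6].

Huang, Jafarpour and Bullo [1] observe that no sharp closed-form test has been found. As a substitute, they expand the inverse Kuramoto map in a Taylor series and truncate it; see also [2]. This raises a prior question. *Can the series be summed in closed form, and can the threshold that it approximates be written in closed form?*

The sines of the phase differences are algebraic functions of the frequencies, so the answer depends on a Galois group. Earlier algebraic work has mostly counted solutions. Baillieul and Byrnes [7] bounded their number, and Chen, Korchevskaia and Lindberg [8] determined it for every graph with generic weights.

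The closest work we know is by Lindberg, Boston and Lesieutre [9]. They set the frequencies to zero, vary all the weights, and show that monodromy is transitive on the nontrivial solutions. They also record the additional symmetry of bipartite graphs. Transitivity does not decide solvability. Esterov's theorem on Galois groups of sparse systems [10] does not decide it either, because it needs independent generic coefficients.

*Contribution:* First, we determine the Galois group of the inverse Kuramoto map on every 2-connected graph. The positive weights are arbitrary, except that one of them must avoid a finite set that depends on the others. Under the same restriction on the weight of one edge of a cycle, no network with a cycle has a closed-form inverse (Theorem 4).

Second, we classify the networks whose exact synchronization margin has a piecewise closed form. The classification holds for all positive weights, including unit weights, and all but finitely many angle limits. It also holds for the threshold measured from zero frequencies, once finitely many values of one weight are excluded (Theorem 5).

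The main new step is an irreducibility theorem valid for all positive weights (Theorem 2). Its proof applies the cutset projection at imaginary frequencies. To pass from irreducibility to Galois groups we use Harris's uniform position argument [12].

## II. NOTATION

Let $G$ be a connected simple graph with node set $\mathcal N=\{1,\dots,n\}$, with $m\ge1$ edges and positive weights $a_e$. Let $B$ be its incidence matrix, $\mathcal A$ the diagonal weight matrix, and $L=B\mathcal AB^\top$. We write $[\mathbf y]$ for $\mathrm{diag}(\mathbf y)$ and $\mathbf e_j$ for a standard basis vector. The real and complex vectors with zero sum form the spaces $\mathbb 1_n^\perp$ and $\mathbb 1_{\mathbb C}^\perp$. A 2-connected graph has at least three nodes. The *blocks* of $G$ are its bridges and its maximal 2-connected subgraphs.

The symmetric group is $\mathfrak S_N$. For an involution $\iota$ of $2N$ points without fixed points, the Weyl group $W(\mathsf D_N)$ consists of the even permutations that commute with $\iota$. It is generated by the elements $(z\ z')(\iota z\ \iota z')$ with $z'\ne z,\iota z$, and it maps onto $\mathfrak S_N$.

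The Galois group of a finite field extension means that of its normal closure. The Galois group of an algebraic function means that of its minimal polynomial. We use three classical facts about a dominant map $X\to Y$ of irreducible complex varieties.

- **(F1)** If $\dim X=\dim Y$, the map is a covering over a dense Zariski open set. Its degree and monodromy group are the degree and Galois group of $\mathbb C(X)/\mathbb C(Y)$ [11].
- **(F2)** If $\mathbb C(Y)$ is algebraically closed in $\mathbb C(X)$, the fibers over a dense Zariski open set are irreducible (Bertini; see [14, Ch. 2, §6.3]).
- **(F3)** If $Y$ in (F1) is an affine space, the monodromy group is generated by loops around the finitely many exceptional points of a generic line (Zariski; see [15, Ch. 4]).

## III. HETEROGENEOUS KURAMOTO MODEL

For natural frequencies $\omega\in\mathbb 1_n^\perp$, the model is
$$\dot\theta=\omega-F(\theta),\qquad F(\theta)=B\mathcal A\sin(B^\top\theta).$$
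The Kuramoto map of [1] is $f_{\rm K}=B^\top L^\dagger F$. It differs from $F$ by a linear isomorphism, so we work with $F$.

For $\gamma\in(0,\pi/2)$, put
$$S^G(\gamma)=\{\mathbf x\in\mathbb 1_n^\perp \mid \|B^\top\mathbf x\|_\infty\le\gamma\},\qquad \mathcal W_\gamma=F(S^G(\gamma)).$$
By [1, Theorems 1 and 2], $F$ is a diffeomorphism from $S^G(\gamma)$ onto $\mathcal W_\gamma$, and these equilibria are stable modulo rotation. For $\omega^0$ in the interior of $\mathcal W_\gamma$ and $\omega\neq0$, define the *margin* and the *threshold* by
$$t_\gamma(\omega^0,\omega)=\min\{t>0\mid \omega^0+t\omega\in\partial\mathcal W_\gamma\},\qquad t_\gamma(\omega)=t_\gamma(0,\omega).$$
On a tree, $B^\top\mathbf x=\arcsin(B^\top L^\dagger\omega)$ and $t_\gamma(\omega)=\sin\gamma/\|B^\top L^\dagger\omega\|_\infty$ [3].

In the variables $z_j=e^{\mathrm i\theta_j}$, the components of $F$ are Laurent polynomials. They define a map
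$$F:X=(\mathbb C^*)^n/\mathbb C^*\longrightarrow\mathbb 1^\perp_{\mathbb C}.$$
It is the gradient of $U=-\sum_{(j,k)}a_{jk}\cos(\theta_j-\theta_k)$, where the sum runs over edges. Its Jacobian at $\theta=0$ is $L$, so it is dominant.

Identify $\omega_j$ with $F_j$. Then $\mathbb K=\mathbb C(X)$ is a finite extension of $\mathbb C(\omega)$. Let $d$ be its degree and $M$ its Galois group. Over a dense Zariski open set $\mathcal U$, the map $F$ has $d$ local inverses, which we call *branches*. They are the analytic continuations of the Taylor series of [1].

If $G$ is bipartite, let $\chi_j=\pm1$ according to the side of $j$, and set $\iota(z)_j=\chi_j/z_j$. This involution preserves the sine on every edge, so $F\circ\iota=F$. It has finitely many fixed points in $X$. We denote its fixed field by $\mathbb K^\iota$.

Every $\omega$ is uniquely a sum of zero-sum vectors $\omega_H$, one supported on each block $H$. The equation $F(\theta)=\omega$ therefore splits into independent Kuramoto equations on the blocks.

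**Definition 1 (Closed form).** A meromorphic germ in variables $\xi$ has a *closed form* if it belongs to the last field in a tower of fields of germs
$$\mathbb C(\xi)=\mathbb L_0\subset\dots\subset\mathbb L_r,\qquad \mathbb L_l=\mathbb L_{l-1}(u_l),$$
where, for each $l$, either $\nabla u_l$ or $\nabla u_l/u_l$ has all its entries in $\mathbb L_{l-1}$. A real function has a *piecewise closed form* if it has a closed form near every point of a dense open subset of its domain.

This allows arbitrary constants, radicals, exponentials, logarithms, trigonometric functions and their inverses, derivatives and primitives. The piecewise version also allows norms, maxima and minima.

## IV. CLOSED FORMS FOR THE KURAMOTO MODEL

The proofs in this section use five lemmas, which are proved independently in the Appendix. For $T\subseteq\mathcal N$, write $\bar\omega=(\omega_j)_{j\notin T}$ and $\mathbb F_T=\mathbb C(\bar\omega)$. We first show that varying the frequencies at just two nodes connects all the branches.

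**Theorem 2 (Irreducibility).** *Let $G$ be 2-connected, with arbitrary positive weights, and let $|T|\ge2$. Then:*

1. *$\mathbb F_T$ is algebraically closed in $\mathbb K$;*
2. *if $|T|=2$, the curve $C_{\bar\omega}=\{z\in X\mid F_j(z)=\omega_j\text{ for }j\notin T\}$ is irreducible for generic $\bar\omega$.*

*Proof.* Part 2 follows from part 1 and (F2). We prove part 1 by downward induction on $|T|$. The case $T=\mathcal N$ is trivial, so assume $T\ne\mathcal N$.

Fix $q\in T$ and use the coordinates $\omega_j$, $j\ne q$. The derivations $\partial_j=\partial/\partial\omega_j$ extend uniquely to $\mathbb K$. Let $\mathbb F'$ be the algebraic closure of $\mathbb F_T$ in $\mathbb K$. Differentiating minimal polynomials shows that each $\partial_j$ preserves $\mathbb F'$, and vanishes on it if $j\in T$.

Let $g\in\mathbb F'$. After multiplying by a nonzero polynomial in $\bar\omega$, we may assume that $g$ is integral over $\mathbb C[\bar\omega]$. The ring of Laurent polynomials is integrally closed, so $g$ is regular on $X$. Its monic equation gives, for some constant $C$ and integer $r\geq1$,
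$$|g|\le C(1+\|\bar\omega\|)^{r-1}\quad\text{on }X.\tag{1}$$

We claim that $\partial_j^rg=0$ for some $j\notin T$. Suppose instead that all the elements $h_j=\partial_j^rg$, $j\notin T$, are nonzero. Choose a nonzero polynomial $\delta(\bar\omega)$ such that every $\delta h_j$ and $\delta/h_j$ is integral over $\mathbb C[\bar\omega]$. Choose a real vector $\xi$ with $\delta(\mathrm i\xi)\ne0$. On the subset of $X$ where $\bar\omega=\mathrm i\xi$, each $h_j$ is regular and $\delta/h_j$ is bounded. Hence $|h_j|\ge c>0$ there.

Lemma 7 provides nodes $j\notin T$ and $k\in T$ and, for every $R$, a holomorphic disc $\theta(\zeta)$, $|\zeta|<R$. Its center lies in that subset, $F$ is locally invertible at the center, and
$$F(\theta(\zeta))=F(\theta(0))+\zeta(\mathbf e_j-\mathbf e_k).$$
The $r$th derivative of $g(\theta(\zeta))$ at $0$ is $h_j(\theta(0))$. By (1) and Cauchy's estimate it is $O(1/R)$. This contradicts $|h_j|\ge c$ and proves the claim.

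For a node $j$ as in the claim, $h=\partial_j^{r-1}g$ satisfies $\partial_jh=0$. The coefficients of its monic minimal polynomial over $\mathbb F_T$ are therefore independent of $\omega_j$. So $h$ is algebraic over $\mathbb F_{T\cup\{j\}}$, and by induction it belongs to this field. Subtract $h\,\omega_j^{r-1}/(r-1)!$ from $g$ and repeat this last step with $r-1$ in place of $r$. After $r$ steps we obtain $g\in\mathbb F_T$. ∎

**Theorem 3 (Separation of branches).** *Let $G$ be 2-connected, with arbitrary positive weights. Let $p\neq q$ be nodes and $\sigma=\sin(\theta_p-\theta_q)$. Then:*

1. *if $\sigma$ agrees identically on two distinct branches $z,z'$, then $G$ is bipartite and $z'=\iota z$;*
2. *$\mathbb C(\omega,\sigma)$ is $\mathbb K$ or $\mathbb K^\iota$;*
3. *if $(p,q)$ is an edge, the second case occurs exactly when $G$ is bipartite, and $\mathbb C(\omega,z_p/z_q)=\mathbb K$.*

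*Proof.* For part 1, normalize $\theta_q=\theta_q'=0$ and work on a polydisc in the coordinates $\omega_j$, $j\ne q$. Since $\sin\theta_p\equiv\sin\theta'_p$, the function $\theta_p'-\varepsilon\theta_p$ is constant for some $\varepsilon\in\{1,-1\}$.

On each branch the matrix $(\partial_k\theta_j)$ is the inverse of a Hessian of $U$, so it is symmetric. Hence
$$\partial_p(\theta_j'-\varepsilon\theta_j)=\partial_j(\theta_p'-\varepsilon\theta_p)=0 .$$
With $T=\{p,q\}$, this means $z'=\tau(\bar\omega)z^\varepsilon$ in the group $X$.

Fix a generic $\omega$ in the polydisc and put $\tau=\tau(\bar\omega)$. The identity $F(\tau z^\varepsilon)=F(z)$ holds at infinitely many points of $C_{\bar\omega}$. By Theorem 2 it holds on the whole curve. Thus $z\mapsto\tau z^\varepsilon$ permutes the fiber $F^{-1}(\omega)$.

Let $\Pi$ be the product of the points of this fiber. Then $\tau^d\Pi^\varepsilon=\Pi$. Lemma 8 gives $\Pi^2=1$, so $\tau^d=1$. By continuity, $\tau(\bar\omega)$ is constant.

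It follows that $F(\tau z^\varepsilon)=F(z)$ on an open subset of $X$, and hence on $X$. Comparing the coefficients of $z_j/z_k$ in $F_j$ gives $\tau_j/\tau_k=\varepsilon$ on every edge. If $\varepsilon=1$, then $z'=z$, which is excluded. If $\varepsilon=-1$, then $G$ is bipartite and $z'=\iota z$.

Part 2 follows because $[\mathbb K:\mathbb C(\omega,\sigma)]$ is the number of branches that share a given branch of $\sigma$. For part 3, note that on an edge $\iota$ fixes $\sigma$ and sends $z_p/z_q$ to the different function $-z_q/z_p$. ∎

We can now answer the first question.

**Theorem 4 (Galois group of the inverse Kuramoto map).** *Let $e$ be an edge on a cycle of $G$, and fix arbitrary positive weights on the other edges. For all but finitely many $a_e>0$:*

1. *if $G$ is 2-connected and not bipartite, then $M=\mathfrak S_d$ with $d\ge6$;*
2. *if $G$ is 2-connected and bipartite, then $M=W(\mathsf D_{d/2})$ with $d/2\ge6$;*
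3. *for any two distinct nodes $j,k$ in the block of $e$, and any holomorphic local inverse $\theta(\omega)$ of $F$, the function $\theta_j-\theta_k$ has no closed form. In particular, the Taylor series of $B^\top f_{\rm K}^{-1}$ has no closed-form sum.*

*Proof.* Suppose first that $G$ is 2-connected. Write $e=(p,q)$, take the reference weight $a_e=1$, and put
$$\mathbb F=\mathbb F_{\{p,q\}},\qquad s=F_p,\qquad\sigma=\sin(\theta_p-\theta_q).$$
Changing $a_e$ to $1+c$ leaves $\bar\omega$ unchanged and replaces $F_p$ by $s+c\sigma$. So we need the Galois group of $\mathbb K/\mathbb F(s+c\sigma)$.

By Theorems 2 and 3, Lemma 10 applies to this extension. If $G$ is not bipartite, it gives $M=\mathfrak S_d$ for all but finitely many $c$. Lemma 9 gives $d\ge6$. This proves part 1.

For part 2, Lemma 10 gives $d=2N$ and $M\supseteq W(\mathsf D_N)$ for all but finitely many $c$. Every cycle of $G$ has length at least four, so Lemma 9 yields
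$$N\ge[\mathbb F(s,\sigma):\mathbb F(\sigma)]=\tfrac12[\mathbb K:\mathbb F(\sigma)]=[\mathbb K:\mathbb F(z_p/z_q)]\ge6 .$$

Since $M$ commutes with $\iota$, it remains to show that its elements are even. By (F3), it suffices to consider a small loop around a point $\omega^0$ of a generic line $\ell$. As $n-1\ge2$, the line avoids the images of the fixed points of $\iota$. The cycles of the resulting permutation correspond to the points above $\omega^0$ in the smooth completion of $F^{-1}(\ell\cap\mathcal U)$.

The involution fixes none of these points. If $z$ has a limit in $X$ at such a point, that limit is not a fixed point of $\iota$. Otherwise some $z_j/z_k$ has a nonzero order there, and $\iota$ reverses its sign. The cycles therefore come in pairs of equal length, and the permutation is even.

For part 3, we may replace $G$ by the block of $e$, because adjoining independent variables does not change a Galois group. By Theorem 3, the Galois group of $\sin(\theta_j-\theta_k)$ is $M$ or, in the bipartite case, possibly its quotient $\mathfrak S_{d/2}$. None of these groups is solvable. By Lemma 11 this sine has no closed form, and so neither does $\theta_j-\theta_k$. ∎

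A threshold can have a closed form even when the synchronized state has none, so the second question needs its own argument.

**Theorem 5 (Sharp synchronization tests).** *Let $G$ be connected.*

1. *Suppose that $G$ has no cycle longer than three. For all positive weights and all $\gamma\in(0,\pi/2)$, the margin and the threshold have piecewise closed forms, and square roots suffice.*
2. *Suppose that an edge $e$ lies on a cycle of length at least four, and fix arbitrary positive weights on the other edges. For all but finitely many $\gamma\in(0,\pi/2)$:*
   - *(a) for every $a_e>0$, the margin $t_\gamma(\omega^0,\omega)$ has no piecewise closed form;*
   - *(b) for all but finitely many $a_e>0$, the threshold $t_\gamma(\omega)$ has no piecewise closed form.*

*In (a) and (b), the function is algebraic on a nonempty open set, with Galois group $\mathfrak S_N$ for some $N\ge6$.*

*Proof.* In part 1, every block is an edge or a triangle. At a point of $\partial\mathcal W_\gamma$, some edge $(p,q)$ has $\theta_p-\theta_q=\pm\gamma$. If it is a bridge, this imposes a linear equation on the frequencies. If it lies in a triangle $H=\{p,q,r\}$, then $\omega_H$ is an affine function of $\cos(\theta_r-\theta_q)$ and $\sin(\theta_r-\theta_q)$, so it lies on a conic or a line.

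Thus $t_\gamma$ solves one of finitely many equations $Q_l(\omega^0+t\omega)=0$, where $Q_l$ has degree one or two. The margin and the threshold are semialgebraic, hence analytic on dense open sets. There they are locally given by the linear or quadratic formula.

For part 2, write $e=(p,q)$, $b=\mathbf e_p-\mathbf e_q$ and $T=\{p,q\}$.

*Step 1: the edge $e$ reaches the limit first.* Let $t^*=t_\gamma(b)$, and let $\mathbf x^*\in S^G(\gamma)$ solve $F(\mathbf x^*)=t^*b$. All phase differences on edges outside the block $H$ of $e$ vanish. Moreover,
$$B\mathcal A[\mathrm{sinc}(B^\top\mathbf x^*)]B^\top\mathbf x^*=t^*b,$$
where $\mathrm{sinc}\,y=\sin y/y$. So $\mathbf x^*$ is the potential of a current from $p$ to $q$ in a network with positive conductances.

Each component of $H-T$ is adjacent to both $p$ and $q$. The strong maximum principle gives $x_q^*<x_j^*<x_p^*$ at every other node of $H$. Hence $x_p^*-x_q^*=\gamma$, and no other edge is at the limit.

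The Jacobian $J$ of $F$ at $\mathbf x^*$ is a Laplacian with positive weights. Along the ray $tb$, the derivative of $x_p-x_q$ at $t^*$ is $b^\top J^\dagger b>0$. The ray therefore first meets $\partial\mathcal W_\gamma$ transversally, at a smooth point. For $(\omega^0,\omega)$ near $(0,b)$, it follows that the margin is analytic and
$$\omega^0+t_\gamma(\omega^0,\omega)\,\omega\in F(X_\gamma),\qquad X_\gamma=\{z\in X\mid z_p/z_q=e^{\mathrm i\gamma}\}.\tag{2}$$
On this neighborhood the margin depends only on $\omega^0_H$ and $\omega_H$. We may thus assume $G=H$.

*Step 2: the boundary has degree at least six.* Put $w=z_p/z_q$, $s=F_p$ and $\bar F=(F_j)_{j\notin T}$. By Lemma 9, the map $(\bar F,w)$ has degree $d_e\ge6$. By Theorem 3, $s$ generates the corresponding field extension. So, off the zeros of a nonzero polynomial $\delta(\bar\omega,w)$, each fiber has $d_e$ points with distinct values of $s$.

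Exclude the finitely many $\gamma$ for which $\delta(\cdot,e^{\mathrm i\gamma})\equiv0$. One such finite set serves for all $a_e$, since changing $a_e$ shifts $s$ by a constant on each fiber. The variety $X_\gamma$ is irreducible, and its function field $\mathbb E$ now satisfies
$$\mathbb E=\mathbb C(\bar F,s),\qquad[\mathbb E:\mathbb C(\bar F)]=d_e.\tag{3}$$
The Zariski closure of $F(X_\gamma)$ is therefore a hypersurface $\{Q=0\}$, with $Q$ irreducible and $\deg Q\ge d_e\ge6$.

*Step 3: the margin.* By (2), the margin is a root of $Q(\omega^0+t\omega)$. The Galois group of this polynomial over $\mathbb C(\omega^0,\omega)$ is the monodromy group of the intersections of $\{Q=0\}$ with a generic line. By Bertini's theorem, a generic plane section is an irreducible curve of degree $\deg Q$. By Lemma 10, the lines in that plane already produce $\mathfrak S_{\deg Q}$. Lemma 11 proves (a).

*Step 4: the threshold.* Take the reference weight $a_e=1$ and fix $r\notin T$. Let
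$$\mathbb F=\mathbb C(F_j/F_r\mid j\notin T)\subset\mathbb E .$$
The functions $F_j$, $j\notin T$, vanish at $\mathbf x^*$. They are local coordinates on $X_\gamma$ there, because the corresponding principal submatrix of $J$ is positive definite.

The order of vanishing at $\mathbf x^*$ is thus a valuation of $\mathbb E$ that is trivial on $\mathbb F$ and has residue field $\mathbb F$. It is also trivial on any algebraic extension of $\mathbb F$ inside $\mathbb E$, which then embeds over $\mathbb F$ in the residue field. So $\mathbb F$ is algebraically closed in $\mathbb E$.

By (3), $\mathbb E=\mathbb F(s/F_r,\ \sin\gamma/F_r)$. With the weight $a_e=1+c$, we have $F_p=s+c\sin\gamma$ on $X_\gamma$. Lemma 10 shows that, for all but finitely many $c$, the extension $\mathbb E/\mathbb F(F_p/F_r)$ has Galois group $\mathfrak S_N$, where $N\ge[\mathbb E:\mathbb F(F_r)]=d_e$.

This extension is generated by $F_r$. Let $P$ be the minimal polynomial of $F_r$. Its coefficients are rational functions of the ratios $F_j/F_r$. For generic $\omega$ near $b$, the point $t_\gamma(\omega)\omega$ lies in $F(X_\gamma)$ by (2), and it has the same ratios as $\omega$. So $t_\gamma(\omega)\omega_r$ is a root of $P$ evaluated at the ratios $\omega_j/\omega_r$. Adjoining the independent variable $\omega_r$ leaves the Galois group equal to $\mathfrak S_N$. Lemma 11 proves (b). ∎

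**Remark 6.**

1. A closed form in which $a_e$ or $\gamma$ is also a variable specializes to a closed form for almost every value of that variable. So, whatever the other positive weights are, no closed formula for the inverse map holds on an interval of values of a cycle edge's weight. Likewise, no closed formula for the threshold holds on an open set of pairs $(a_e,\gamma)$ when $e$ lies on a cycle longer than three.
2. Theorem 5 concerns formulas for the margin and the threshold. Membership in the semialgebraic set $\mathcal W_\gamma$ can still be decided from the signs of finitely many polynomials. □

## V. EXAMPLES

*Generic weights.* Weight vectors with entries algebraically independent over $\mathbb Q$ are conjugate under automorphisms of $\mathbb C$ fixing $\mathrm i$. They therefore share the same $d$ and $M$, and Theorem 4 applies to all of them. The root counts collected in [8] give the following groups.

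| Graph | $d$ | $M$ |
|---|---|---|
| triangle | $6$ | $\mathfrak S_6$ |
| 4-cycle | $12$ | $W(\mathsf D_6)$ |
| 5-cycle | $30$ | $\mathfrak S_{30}$ |
| 6-cycle | $60$ | $W(\mathsf D_{30})$ |
| complete, $n\ge3$ | $\binom{2n-2}{n-1}$ | $\mathfrak S_d$ |

A generic triangle thus has a piecewise closed-form threshold but no closed-form synchronized state.

*An exceptional weight.* The exceptions in Theorem 4 cannot be removed. On the 4-cycle with unit weights, put
$$\alpha=\tfrac12(\theta_1-\theta_3,\ \theta_2-\theta_4,\ \theta_1-\theta_2+\theta_3-\theta_4),\qquad \nu=\tfrac14(\omega_1-\omega_3,\ \omega_2-\omega_4,\ \omega_1+\omega_3).$$
Then $U=-4u$, where $u=\cos\alpha_1\cos\alpha_2\cos\alpha_3$. Near $\theta=0$, the equation $F(\theta)=\omega$ gives
$$\tan\alpha_j=\nu_j/u,\qquad (u^2+\nu_1^2)(u^2+\nu_2^2)(u^2+\nu_3^2)=u^4 .$$
The last equation is a cubic in $u^2$. So Cardano's formula and the arctangent sum the Taylor series of this network.

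By Theorem 4, every sufficiently small nonzero change of one weight destroys this closed form. By Theorem 5, the margin has no piecewise closed form even at unit weights, for all but finitely many $\gamma$.

## VI. CONCLUSION

Outside finitely many values of one weight, a cycle prevents the inverse Kuramoto series from having a closed-form sum. If finitely many angle limits are also excluded, a cycle longer than three prevents a closed-form threshold. For the margin, this second obstruction holds for all positive weights.

We have not determined the exceptional values. In particular, our results do not decide in general whether the inverse map or the threshold of a prescribed unweighted graph has a closed form.

## APPENDIX

The first lemma shows that the inverse map extends to large discs near suitable imaginary frequencies.

**Lemma 7.** *Let $G$ be 2-connected, let $T\subsetneq\mathcal N$ with $|T|\ge2$, and let $\xi_l\in\mathbb R$ for $l\notin T$. There is an edge $(j,k)$, with $j\notin T$ and $k\in T$, such that for every $R>0$ some holomorphic map $\theta(\zeta)$ on $|\zeta|<R$ satisfies*
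$$F_l(\theta(0))=\mathrm i\xi_l\quad(l\notin T),\qquad F(\theta(\zeta))=F(\theta(0))+\zeta(\mathbf e_j-\mathbf e_k),$$
*and $F$ is locally invertible at $\theta(0)$.*

*Proof.* By 2-connectivity, a component of $G-T$ has two distinct neighbors $p,q\in T$. They are joined by a path on which every edge has an endpoint outside $T$.

Set $x_p=\lambda$, and $x_l=0$ at the other nodes of $T$. Over the remaining real coordinates, minimize the coercive function
$$\sum_fa_f\cosh(B^\top\mathbf x)_f-\sum_{l\notin T}\xi_lx_l .$$
At the minimizer, the flow $\mathcal A\sinh(B^\top\mathbf x)$ has net outflow $\xi_l$ at each $l\notin T$. Equivalently, $F_l(\mathrm i\mathbf x)=\mathrm i\xi_l$.

Suppose that the flows between $T$ and its complement stay bounded as $\lambda\to\infty$. Flow runs from larger to smaller values of $\mathbf x$. Summing the balance equations over the superlevel sets of $\mathbf x$ in $G-T$ then bounds the flow on every edge of $G-T$. All differences along the path are bounded, which contradicts $x_p-x_q=\lambda$.

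Put $c_f=a_f\cosh(B^\top\mathbf x)_f$. We have shown that $c_e$ is unbounded in $\lambda$ for some edge $e=(j,k)$ with $j\notin T$ and $k\in T$. Orient $e$ so that $B\mathbf e_e=\mathbf e_j-\mathbf e_k$.

The Jacobian of $F$ at $\mathrm i\mathbf x$ is $B[c]B^\top$, which is invertible on $\mathbb 1^\perp_{\mathbb C}$. Let
$$\mathcal P_c=B^\top(B[c]B^\top)^\dagger B[c]$$
be the cutset projection [4] for the weights $c$. Each entry is the current on an edge in a unit electrical flow, so it has modulus at most one.

Write $\theta=\mathrm i\mathbf x+\mathbf v$ and $\mathbf y=B^\top\mathbf v$. Then $F(\theta)-F(\mathrm i\mathbf x)=B[c]\,(\mathbf y+\psi(\mathbf y))$, where
$$\psi_f(y_f)=\sin y_f-y_f+\mathrm i\tanh\big((B^\top\mathbf x)_f\big)(\cos y_f-1).$$
Since $B[c]\mathcal P_c=B[c]$ and $\mathcal P_c$ has range $\mathrm{Img}(B^\top)$, it suffices to solve
$$\mathbf y=\mathcal P_c\big(\zeta c_e^{-1}\mathbf e_e-\psi(\mathbf y)\big).$$

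Choose $\rho>0$, depending only on $m$, such that $|\psi_f'|\le1/(2m)$ on $|y_f|\le\rho$. For $|\zeta|<c_e\rho/2$, the right side maps the ball $\|\mathbf y\|_\infty\le\rho$ into itself and contracts it by a factor $1/2$. The fixed point vanishes at $\zeta=0$. It is holomorphic in $\zeta$, being a uniform limit of iterates. Finally, choose $\lambda$ with $c_e\rho/2\ge R$. ∎

**Lemma 8.** *For $\omega\in\mathcal U$, the product $\Pi(\omega)\in X$ of all points of $F^{-1}(\omega)$ satisfies $\Pi(\omega)^2=1$.*

*Proof.* Normalize $z_n=1$. The coordinates $\Pi_j$, and the sum $V$ of the values of $U$ over the fiber, are rational functions of $\omega$. Summing $dU=\omega^\top d\theta$ over the branches gives
$$\mathrm i\,dV=\sum_{j<n}\omega_j\,\frac{d\Pi_j}{\Pi_j}.$$

Take $\xi\in\mathcal U$ with $\xi_1,\dots,\xi_{n-1}$ linearly independent over $\mathbb Q$, and restrict to the line $\omega=t\xi$. Let $\mu_j\in\mathbb Z$ be the order of $\Pi_j(t\xi)$ at a point $t_0\ne0$. The differential of a rational function has no residues, so $t_0\sum_j\xi_j\mu_j=0$. Hence all $\mu_j$ vanish, and $\Pi_j(t\xi)=\beta_jt^{r_j}$ for constants $\beta_j$ and integers $r_j$.

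Since $F(z^{-1})=-F(z)$, we have $\Pi_j(t\xi)\Pi_j(-t\xi)=1$. This forces $r_j=0$ and $\beta_j^2=1$. Such points $\xi$ are dense in $\mathcal U$. ∎

The next proof uses the degeneration of the Kuramoto equations to facet systems [16].

**Lemma 9.** *Let $G$ be 2-connected, with arbitrary positive weights. Then:*

1. *$d\ge6$;*
2. *if the edge $(p,q)$ lies on a cycle of length at least four, then $[\mathbb K:\mathbb F_{\{p,q\}}(z_p/z_q)]$ is finite and at least $6$.*

*Proof.* Take $T=\{q\}$ for any node $q$ in part 1, and $T=\{p,q\}$ in part 2. Normalize $z_q=1$. We must bound the degree of
$$\Phi(z)=\big((F_j)_{j\notin T},\ (z_k)_{k\in T\setminus\{q\}}\big).$$
This map is dominant, since its Jacobian at $\theta=0$ is nonsingular.

Consider the centrally symmetric polytope
$$\{\mu\in\mathbb R^n\mid\mu|_T=0,\ \|B^\top\mu\|_\infty\le1\}.$$
Its dimension is $n-|T|$. If this is at least three, it has at least six vertices. Otherwise there are exactly two nodes outside $T$, adjacent to each other and to $T$, and the polytope is a hexagon.

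At a vertex $\mu$, call an edge $(j,k)$ *tight* if $|\mu_j-\mu_k|=1$. Tight edges connect every node to $T$, since otherwise a component could be shifted in both directions. In particular, $\mu$ is integral.

Substitute $z_j=\epsilon^{-\mu_j}u_j$. Then $2\mathrm i\epsilon F_j$ is polynomial in $\epsilon$, and at $\epsilon=0$ it equals
$$F_j^\mu(u)=\sum_{k:\ \mu_j-\mu_k=1}a_{jk}\frac{u_j}{u_k}-\sum_{k:\ \mu_k-\mu_j=1}a_{jk}\frac{u_k}{u_j}.$$
At $u=\mathbb 1_n$, its Jacobian in the variables outside $T$ is the Laplacian of the tight edges with the rows and columns of $T$ removed. This matrix is positive definite. So the map $\Phi^\mu$, obtained from $\Phi$ by replacing $F$ with $F^\mu$, is dominant.

Choose a generic $(\xi,w)$ that is an attained regular value of every $\Phi^\mu$; the coordinate $w$ is absent in part 1. For small $\epsilon$, the implicit function theorem gives, for each $\mu$, a nondegenerate solution of $\Phi(z)=(\xi/(2\mathrm i\epsilon),w)$ with $|z_j|\asymp|\epsilon|^{-\mu_j}$. Different vertices give different solutions. Hence $\deg\Phi\ge6$. ∎

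The following lemma is a form of the uniform position argument [12, Ch. III, §1]; compare [13] for part 1.

**Lemma 10.** *Let $\mathbb F$ be finitely generated over $\mathbb C$. Let $\mathbb E$ be a function field in one variable over $\mathbb F$, in which $\mathbb F$ is algebraically closed. Let $s,\sigma\in\mathbb E$, with $\sigma\notin\mathbb F$, trace a plane curve $\Gamma$ of degree $N$. For all but finitely many $c\in\mathbb C$:*

1. *if $\mathbb E=\mathbb F(s,\sigma)$, then $\mathbb E/\mathbb F(s+c\sigma)$ has degree $N$ and Galois group $\mathfrak S_N$;*
2. *if $\mathbb F(s,\sigma)$ is the fixed field of an involution $\iota\neq\mathrm{id}$, then this extension has degree $2N$ and its Galois group contains $W(\mathsf D_N)$.*

*Proof.* The field $\mathbb E$ is linearly disjoint from the algebraic closure $\overline{\mathbb F}$. Extending scalars to $\overline{\mathbb F}$ therefore preserves the degrees, and it can only shrink the Galois groups. Since $\overline{\mathbb F}$ is isomorphic to $\mathbb C$, it suffices to treat $\mathbb F=\mathbb C$ and $\mathbb E=\mathbb C(C)$, with $C$ an irreducible curve. The case $N=1$ is trivial, so let $N\geq2$.

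Let $\Lambda$ be the monodromy group of $(z,c)\mapsto(s(z)+c\sigma(z),c)$. The fiber over a generic $(\lambda,c)$ lies above the $N$ points where $\Gamma$ meets the line $s+c\sigma=\lambda$.

Call two points of a fiber *admissible* if they have different images in $\Gamma$. Such a pair determines the line. The space of admissible ordered pairs is therefore a Zariski open subset of $C\times C$, and so it is connected. Hence $\Lambda$ is transitive on admissible ordered pairs.

After finitely many values of $c$ are removed, the complement of the branch curve is a locally trivial fibration over the $c$-line [15, Ch. 4]. For the remaining $c$, the function $s+c\sigma$ has the stated degree, and its monodromy group $\Lambda_c$ is normal in $\Lambda$.

All but finitely many tangent lines of $\Gamma$ are simply tangent at one point, are transversal elsewhere, and meet $\Gamma$ only at smooth points over which $C\to\Gamma$ is a covering. Their slope is not constant, so all but finitely many $c$ admit such a line.

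A loop around this line gives the element $(z\ z')$ of $\Lambda_c$ in part 1, and $(z\ z')(\iota z\ \iota z')$ in part 2, for an admissible pair $z,z'$. By conjugation, $\Lambda_c$ contains these elements for all admissible pairs. They generate the stated groups. ∎

The last lemma goes back to Liouville; see [17].

**Lemma 11.** *An algebraic germ that has a closed form has a solvable Galois group.*

*Proof.* Consider a step $\mathbb L_{l-1}(u)$ of the tower, and suppose that $u$ is algebraic of degree $k$. If $\nabla u$ has entries in $\mathbb L_{l-1}$, then $u-\mathrm{Tr}(u)/k$ is constant. If $\nabla u/u$ does, then $u^k/\mathrm{Norm}(u)$ is constant. So every step is either purely transcendental or cyclic.

Let $M_l$ be the Galois group over $\mathbb L_l$ of the minimal polynomial of the germ over $\mathbb L_0$. Then $M_l$ is normal in $M_{l-1}$ with cyclic quotient. The $r$th derived subgroup of $M_0$ therefore lies in $M_r$, and so it fixes the given root. Being normal in the transitive group $M_0$, it fixes every root and is trivial. ∎
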